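\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ltwo}{\mathbf{L}_{2}}
\newcommand{\Ltwoe}{\mathbf{L}_{2e}}
\newcommand{\jw}{\mathrm{j}\omega}

\title{\LARGE \bf Consensus of Lag Integrators Beyond Passivity Compensation:\\ A Sharp Squared-Logarithm Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far the local passivity-compensation conditions for plug-and-play consensus can be relaxed when the nodes are lag integrators $\frac{s+(1+\eta)b}{s(s+b)}$. The graph is fixed and undirected, the measurements are noisy, and the scalar couplings are only required to lie in a sector. For identical nodes with $0<\eta\le 1/2$, the largest factor by which the admissible gains can be raised on all graphs is of order exactly $\log^2(1/\eta)$. The lower bound follows from a frequency-domain criterion for a class of heterogeneous integrating systems, which places no limit on the gains of node-disjoint interface links. The upper bound is attained by a tree of maximum degree three. We also show that $n$ identical lag integrators reach consensus on every connected graph, with no limit on any gain, if and only if $\eta\le 2/n$.
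\end{abstract}

\section{Introduction}

A network that grows by the addition of nodes and subnetworks needs consensus conditions that can be checked locally. Passive nodes admit diffusive couplings of any strength \cite{arcak}. For nodes with a shortage of passivity, the local conditions take the form of a ceiling on the coupling gains. It is then natural to ask how much of this ceiling is imposed by the dynamics and how much by the analysis.

For input feedforward passive (IFP) nodes and linear couplings, Proskurnikov and Mazo \cite{pm} require the shortage of each node times its weighted degree to be below $1/2$. Su, Khong and Su obtained an edgewise condition for sector-bounded couplings with noise \cite{sks25}. In \cite{sks26} they added interface conditions for joining two subnetworks, which limit the gains of the new links and require non-adjacent boundary nodes. Later conditions based on relative dissipativity also involve the lower sector bounds \cite{sces}. Frequency information gives sharper results when the loop is linear and time invariant \cite{lv,jane}. Popov-type criteria \cite{popov} allow nonlinear couplings, but they differentiate a potential of the coupling, a step that is unavailable when arbitrary noise enters its argument.

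The example in \cite{sks26} consists of integrators in series with one or two lag filters. We take the one-filter systems of that example as a test case. Fixing the node dynamics matters in both directions: a criterion may use more than the passivity index, and a counterexample may not choose convenient nodes.

This paper proves three results. First, for heterogeneous linear systems close to an integrator, the half-plane that passivity imposes on the Nyquist plot can be replaced by a region whose boundary recedes like a squared logarithm. Under this criterion, node-disjoint interface links need no gain limit, for any number of subnetworks. Second, an explicit tree shows that the squared logarithm cannot be improved. For identical lag integrators of depth $\eta\le1/2$, the edge condition of \cite{sks25,sks26} can therefore be relaxed by a factor of order $\log^2(1/\eta)$ and no more. These two results have absolute constants that we do not optimise. The third is exact: for $n$ identical lag integrators, the gain ceiling can be removed on all connected graphs precisely when $\eta\le2/n$.

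\section{Notation and Preliminaries}

The Euclidean norm is $|\cdot|$ and $\mathbf 1$ is the vector of ones. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\Ltwo(\mathbb R)$, $\|\cdot\|_1$ for the $\mathbf L_1$ norm, and $\hat f$ for the Fourier transform. The space $\Ltwoe$ consists of the signals on $[0,\infty)$ whose $\Ltwo$ norm $\|\cdot\|_T$ on $[0,T]$ is finite for all $T$. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.

Graphs $\mathcal G=(\mathcal N,\mathcal E)$ are simple and undirected. The incidence matrix is $D$, and $r_i$ is the degree of node $i$. A weighted Laplacian is a matrix $DKD^\top$ with $K$ diagonal and nonnegative.

For a scalar signal $f$ on $\mathbb R$ and an integer $m\ge0$, set
\begin{gather*}
A_mf(t)=2^{-m}\int_t^{t+2^m}f,\qquad \|f\|_\circ=\big\|A_0|f|\big\|,\\
f^*(t)=\sup_{r\ge1}\frac1{2r}\int_{t-r}^{t+r}|f|.
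\end{gather*}
Then
\begin{equation}\label{eq:basic}
\|f^*\|\lesssim\|f\|_\circ\le\|f\|,\qquad \|g*f\|_\circ\le\|g\|_1\|f\|_\circ .
\end{equation}
The first bound follows from the $\Ltwo$ boundedness of the Hardy--Littlewood maximal operator \cite[Ch.~I]{stein}, since $f^*$ is at most twice the maximal function of $A_0|f|$. The others follow from Young's inequality. For an integer $J\ge0$, define
\[
B(f,h)=\sum_{m=0}^J(m+1)\langle A_mf,A_mh\rangle,\quad N(f)=B(f,f)^{\frac12}.
\]
No constant below depends on $J$. Since $A_m$ commutes with convolution, $N(g*f)\le\|g\|_1N(f)$.

The first lemma will be applied to the flow $v$ and the disagreement $z$ on an edge. It takes the place of the Popov inequality, but assumes no relation between the two signals.

\begin{lemma}\label{lem:mult}
Let $v\in\Ltwo(\mathbb R)$ have compact support, and let $z$ be locally absolutely continuous with $\dot z\in\Ltwo(\mathbb R)$. Then
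\[
|B(v,\dot z)|\lesssim\int|vz|+\|v\|_\circ\big(N(\dot z)+\|\dot z\|_\circ\big).
\]
\end{lemma}

The second lemma bounds the displacement of an averaging process by its dissipation.

\begin{lemma}\label{lem:avg}
Let $L(t)$ be a bounded measurable weighted Laplacian on $n$ nodes, and let $\dot y=-L(t)y$. Then, for $t_0\ge0$,
\[
|y(t_0)-y(0)|^2\le\frac n2\big(|y(0)|^2-|y(t_0)|^2\big).
\]
\end{lemma}

Both proofs are in the Appendix. The first is modelled on the estimate of the Marcinkiewicz integral \cite[Ch.~I]{stein}. Inequalities of the second type occur in the study of products of projections \cite{sakai}. Our proof rests on a reduction to sequences that average each pair at most once. That reduction is due to Thon and Wallace \cite{tw}, see also \cite{hsf}, and we prove the form that we need.

\section{Problem description}

We use the model of \cite{sks26}. On a connected graph with $n\ge2$ nodes, scalar systems $y_i=H_iu_i$ are coupled by
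\begin{equation}\label{eq:net}
U=-DV,\qquad v_e=\phi_e(z_e+d_e),\quad e\in\mathcal E.
\end{equation}
Here $U$, $Y$ and $V$ stack the inputs, outputs and flows. The disagreements are $z=D^\top Y$, and $d=D^\top W$ for a noise signal $W\in\Ltwoe$. Each $\phi_e$ is memoryless, vanishes at zero and satisfies
\[
0<\underline\alpha_e\le\phi_e(\xi)/\xi\le\overline\alpha_e<\infty,\qquad \xi\ne0.
\]
Along any solution we thus have $v_e=k_e(t)(z_e+d_e)$, with measurable gains $k_e(t)\in[\underline\alpha_e,\overline\alpha_e]$. Our positive results use only this fact, so they also cover time-varying couplings. Our counterexamples use smooth, odd, time-invariant couplings.

\begin{definition}[\cite{sks26}]
The network achieves input--output (IO) consensus if, for every initial state, there are finite $\rho$ and $\sigma$ such that all solutions satisfy
\[
\|D^\top Y\|_T\le\rho\|D^\top W\|_T+\sigma,\quad\forall W\in\Ltwoe,\ \forall T\ge0.
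\]
\end{definition}

Transfer functions are understood to have minimal realisations. A \emph{lag integrator} with pole $b_i>0$ and depth $\eta_i>0$ is
\[
H_i(s)=\frac{s+(1+\eta_i)b_i}{s(s+b_i)}=\frac{1+\eta_i}{s}-\frac{\eta_i}{s+b_i}.
\]
We have $\operatorname{Re}H_i(\jw)=-\eta_ib_i/(b_i^2+\omega^2)$, so the IFP index is $\nu_i=-\eta_i/b_i$. If the poles agree, a change of time scale makes them equal to one. With $E=\mathrm{diag}\{\eta_i\}$, the nodes then obey
\begin{equation}\label{eq:ss}
\dot x=(I+E)U,\qquad\dot\zeta=U-\zeta,\qquad Y=x-E\zeta .
\end{equation}

For identical lag integrators, the edge condition of \cite[Thm.~1]{sks26} is the case $\gamma=1$ of
\begin{equation}\label{eq:gamma}
\overline\alpha_{ij}(r_i+r_j)|\nu|<\gamma,\qquad(i,j)\in\mathcal E.
\end{equation}
Let $\Gamma(\eta)$ be the supremum of the $\gamma$ for which \eqref{eq:gamma} implies IO consensus in every connected network of identical lag integrators of depth $\eta$. The cited theorem gives $\Gamma(\eta)\ge1$. Our objective is to find the order of $\Gamma(\eta)$, and to identify links that need no gain limit.

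\section{Main Results}

Section~\ref{sec:crit} relaxes the conditions of \cite{sks26}, and Section~\ref{sec:tree} shows that the order of the relaxation is optimal. Section~\ref{sec:size} finds the network size at which a gain limit first becomes necessary.

\subsection{A logarithmic plug-and-play criterion}\label{sec:crit}

\begin{assumption}\label{as:node}
Each system has the form $H_i(s)=(1+G_i(s))/s$, where $G_i$ is real rational, stable and strictly proper, and its impulse response satisfies $\|g_i\|_1\le3/4$.
\end{assumption}

\begin{assumption}\label{as:link}
The edges are partitioned into internal links $\mathcal E_0$ and interface links $\mathcal E_1$. No two interface links share a node.
\end{assumption}

A lag integrator has $\|g_i\|_1=\eta_i$. Assumption~\ref{as:link} allows any number of subnetworks, adjacent boundary nodes, and an empty interface.

\begin{theorem}\label{thm:crit}
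There is an absolute constant $c>0$ with the following property. Let Assumptions~\ref{as:node} and~\ref{as:link} hold. Suppose that, for some $\lambda>0$, every node $i$ satisfies
\begin{gather}
\sum_{j:(i,j)\in\mathcal E_0}\overline\alpha_{ij}\le\lambda,\label{eq:deg}\\
\operatorname{Re}H_i(\jw)\ge-\frac c\lambda\log^2\Big(1+\frac\lambda\omega\Big),\quad\forall\omega>0.\label{eq:freq}
\end{gather}
Then the network achieves IO consensus, whatever the sector bounds of the interface links.
\end{theorem}

\begin{proof}
Replacing $H_i(s)$ by $\lambda H_i(\lambda s)$ and $\phi_e$ by $\phi_e/\lambda$ rescales time and preserves $\|g_i\|_1$. We may thus take $\lambda=1$. The free response of node $i$ is a constant $\bar y_i$ plus an $\Ltwo$ signal. Moving that signal from $y_i$ to $w_i$ affects only $\sigma$, so we take it to be zero.

Fix a solution and a horizon $T$. Set $k_e$, $d_e$, $v_e$ and $u_i$ to zero outside $[0,T]$, and extend the outputs to $\mathbb R$ by
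\[
y_i(t)=\bar y_i+\int_{-\infty}^t(u_i+g_i*u_i).
\]
The relations $U=-DV$ and $v_e=k_e(z_e+d_e)$ then hold on $\mathbb R$. Define
\[
Q=\sum_e\int k_e(z_e+d_e)^2,\quad R=\sum_e(\overline\alpha_e+\overline\alpha_e^2)\|d_e\|^2,
\]
and $S=Q+R$. The sector bounds give
\begin{equation}\label{eq:QS}
\begin{gathered}
\sum_e\frac{\|v_e\|^2}{\overline\alpha_e}\le Q,\qquad \sum_e\int k_ez_e^2\le2S,\\
\sum_e\int|v_ez_e|\le2S .
\end{gathered}
\end{equation}

\emph{Step 1: the flows.} Let $u_i^0$ be the part of $u_i$ supplied by internal links. By \eqref{eq:deg}, \eqref{eq:QS} and the Cauchy--Schwarz inequality, $\sum_i\|u_i^0\|^2\le2Q$.

Consider an interface link with positive end $i$ and negative end $j$, and omit its subscript. By Assumption~\ref{as:link}, $\dot z=-2kz+f$, where
\[
f=-2kd-(g_i+g_j)*v+u_i^0+g_i*u_i^0-u_j^0-g_j*u_j^0 .
\]
Let $I$ be an interval of length one and let $\theta>0$. Integrating the derivative of $\min\{|z|,\theta\}$ over $I$ gives
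\[
2\int_{I\cap\{|z|<\theta\}}k|z|\le\theta+\int_I|f|.
\]
On the rest of $I$ we have $k|z|\le kz^2/\theta$. Optimising over $\theta$ yields
\[
2\int_Ik|z|\le\int_I|f|+3\Big(\int_Ikz^2\Big)^{1/2}.
\]
Take the $\Ltwo$ norm over the position of $I$. Since $v=kz+kd$ and $\|g_i+g_j\|_1\le3/2$, it follows from \eqref{eq:basic} that
\[
\tfrac12\|v\|_\circ\le4\|kd\|+2\|u_i^0\|+2\|u_j^0\|+3\Big(\int kz^2\Big)^{1/2}.
\]
Squaring and summing over the disjoint interface links, we obtain
\begin{equation}\label{eq:circ}
\sum_{e\in\mathcal E_1}\|v_e\|_\circ^2+\sum_i\|u_i\|_\circ^2\lesssim S .
\end{equation}

\emph{Step 2: the slow components of the inputs.} Put $X^2=\sum_iN(u_i)^2$ and $p_i=N(u_i)+\|u_i\|_\circ$. Assumption~\ref{as:node} gives
\[
B(u_i,\dot y_i)\ge\tfrac14N(u_i)^2,\qquad N(\dot y_i)+\|\dot y_i\|_\circ\le2p_i .
\]
Moreover, $\sum_iB(u_i,\dot y_i)=-\sum_eB(v_e,\dot z_e)$. By Lemma~\ref{lem:mult} and \eqref{eq:QS},
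\[
X^2\lesssim S+\sum_{e=(i,j)}\|v_e\|_\circ(p_i+p_j).
\]
By \eqref{eq:deg} and \eqref{eq:QS}, the internal links contribute at most
\[
Q^{1/2}\Big(\sum_{(i,j)\in\mathcal E_0}\overline\alpha_{ij}(p_i+p_j)^2\Big)^{1/2}\le\Big(2Q\sum_ip_i^2\Big)^{1/2}.
\]
By \eqref{eq:circ} and Assumption~\ref{as:link}, the interface links contribute $\lesssim(S\sum_ip_i^2)^{1/2}$. As $\sum_ip_i^2\lesssim X^2+S$, we find $X^2\lesssim S+X\sqrt S$. Hence $X^2\lesssim S$, uniformly in $J$.

\emph{Step 3: the frequency domain.} The symbol of $A_m$ has squared modulus at least $1/2$ when $2^m|\omega|\le1$. For $0<|\omega|\le1$, the sum of $m+1$ over these $m$ is at least a constant multiple of $\log^2(1+1/|\omega|)$. For $|\omega|>1$ we use $\log^2(1+1/|\omega|)\le2/(1+\omega^2)$ and
\[
\frac1{2\pi}\int\frac{|\hat u_i|^2}{1+\omega^2}\,d\omega=\Big\|\int_0^\infty e^{-\tau}u_i(\cdot-\tau)\,d\tau\Big\|^2\lesssim\|u_i\|_\circ^2,
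\]
where the last bound comes from splitting the inner integral into unit intervals. Letting $J\to\infty$ in Step~2 and using \eqref{eq:circ}, we obtain an absolute constant $C$ such that
\begin{equation}\label{eq:iqc}
\frac1{2\pi}\sum_i\int\log^2\Big(1+\frac1{|\omega|}\Big)|\hat u_i|^2d\omega\le CS .
\end{equation}
Condition \eqref{eq:freq} has not been used so far. We set $c=1/(4C)$.

\emph{Step 4: the energy balance.} Let $\kappa_i=1+G_i(0)\ge1/4$ and $a_i=\int u_i$. The function $H_i(s)-\kappa_i/s$ is stable, and has the same real part as $H_i$ on the imaginary axis. Therefore
\[
\langle u_i,y_i\rangle=\bar y_ia_i+\frac{\kappa_i}2a_i^2+\frac1{2\pi}\int\operatorname{Re}H_i(\jw)|\hat u_i|^2d\omega .
\]
The first two terms sum to at least $-2\bar y_i^2$. By \eqref{eq:freq} and \eqref{eq:iqc},
\[
Q=-\langle U,Y\rangle+\langle V,d\rangle\le2\sum_i\bar y_i^2+\frac S4+\sqrt{QR}.
\]
Since $\sqrt{QR}\le Q/4+R$, this gives $Q\le4\sum_i\bar y_i^2+\frac52R$. Finally, $Q\ge(\min_e\underline\alpha_e)\|z+d\|_T^2$, and $R$ is at most a fixed multiple of $\|d\|_T^2$. IO consensus follows.
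\end{proof}

\begin{corollary}\label{cor:lag}
A lag integrator satisfies \eqref{eq:freq} if
\begin{equation}\label{eq:lagcond}
\lambda|\nu_i|\le c\log^2(1+\lambda/b_i).
\end{equation}
In particular, let $\eta\le3/4$ be small enough that $\gamma:=c\log^2(1/\eta)\ge1$. Take subnetworks of identical lag integrators of depth $\eta$, each satisfying \eqref{eq:gamma} before interconnection. Any connected network formed by joining them through node-disjoint sector-bounded links achieves IO consensus.
\end{corollary}

\begin{proof}
Let $\theta=\min\{1,b_i/\omega\}$. Then $-\operatorname{Re}H_i(\jw)\le|\nu_i|\theta^2$. Monotonicity and concavity give $\log(1+\lambda/\omega)\ge\theta\log(1+\lambda/b_i)$, which proves the first claim. For the second, take $\lambda=\gamma/|\nu|$. Then \eqref{eq:gamma} implies \eqref{eq:deg}, and $\lambda/b=\gamma/\eta\ge1/\eta$ implies \eqref{eq:lagcond}.
\end{proof}

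\begin{remark}
For identical lag integrators of sufficiently small depth, both the interface inequality and the non-adjacency assumption of \cite[Thm.~2]{sks26} can thus be deleted, provided each boundary node has one interface link. In the heterogeneous case the nodes must agree on the number $\lambda$. After that, \eqref{eq:deg} and \eqref{eq:freq} are checked node by node.
\end{remark}

\subsection{A matching counterexample}\label{sec:tree}

The next lemma, proved in the Appendix, turns a single energy-gaining trajectory into a failure of consensus.

\begin{lemma}\label{lem:pump}
Consider \eqref{eq:ss} on a tree, with $E=\eta I$ and $U=-L(t)Y$, where $L(t)$ has measurable edge gains in $[0,\alpha]$. Suppose that some solution has $\zeta(0)=0$ and $|x(t_0)|>|x(0)|$. Then, for some $\epsilon\in(0,\alpha)$, the network \eqref{eq:net} with
\begin{equation}\label{eq:phi}
\phi_e(\xi)=\xi\big(\epsilon+(\alpha-\epsilon)\sin^2\xi\big),\qquad e\in\mathcal E,
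\end{equation}
does not achieve IO consensus. The failure occurs with bounded noise.
\end{lemma}

We construct such a trajectory by raising the outputs of a path of nodes at unit speed. The flow is drawn from a succession of leaves, each only slightly above the path, so that little energy is dissipated. A binary tree selects the leaf.

\begin{theorem}\label{thm:tree}
There are absolute constants $c_1,c_2>0$ such that
\[
c_1\log^2(1/\eta)\le\Gamma(\eta)\le c_2\log^2(1/\eta),\qquad0<\eta\le\tfrac12 .
\]
The upper bound is attained by a tree with maximum degree three and $O(\eta^{-1}\log(1/\eta))$ nodes, with the coupling \eqref{eq:phi} on every edge.
\end{theorem}

\begin{proof}
Corollary~\ref{cor:lag} and $\Gamma\ge1$ give the lower bound with $c_1=c$. For the upper bound take $b=1$. Let $p$ be the least positive integer with $2^p/p\ge132/\eta$, and put $h=2^{-p}$. By minimality, $2^p<264p/\eta$, and hence $p\lesssim\log(1/\eta)$.

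\emph{The tree.} There are $2p$ levels, and each node $i$ carries a half-open interval $I_i$ with left endpoint $t_i$. Each of the levels $1,\dots,p$ has a single node, with interval $[0,1)$. We call these nodes the stem. For $1\le m\le p$, level $p+m$ has one node for each dyadic subinterval of $[0,1)$ of length $2^{-m}$. Each node beyond level $1$ is joined to the node of the preceding level whose interval contains its own. The tree has $p+2^{p+1}-2$ nodes and maximum degree three. By leaves we mean the nodes of level $2p$.

Call node $i$ active during $I_i$. At each $t\in[0,1)$, the active nodes form a path with one node in every level.

\emph{The signals.} Set $\zeta(0)=0$, and let $u_i=0$ while $i$ is inactive. For a node of level $l<2p$, set $y_i(0)=t_i+lh$ and
\[
u_i(t)=\frac{1+\eta e^{-(1+\eta)(t-t_i)}}{1+\eta}\in[\tfrac12,1],\qquad t\in I_i .
\]
As a function of $t-t_i$, this expression has Laplace transform $1/(s^2H_i(s))$. Consequently,
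\[
y_i(t)=t+lh,\qquad t\in I_i .
\]
For a leaf, set $y_i(0)=t_i+6ph$. While it is active, let its input be minus the sum of the other active inputs, so that $-(2p-1)\le u_i\le0$. The impulse response of $H_i$ takes values in $[1,2]$, and $I_i$ has length $h$. A leaf therefore satisfies
\[
t_i+(2p+2)h\le y_i(t)\le t_i+6ph,\qquad t\in I_i .
\]
Along the active path, the output thus increases by at least $h$ from each level to the next, and by at most $6ph$ in total.

\emph{The gains.} On the active edge between levels $l$ and $l+1$, let the flow towards level $l$ be the sum of the active inputs of levels $1,\dots,l$. This flow lies in $(0,2p]$. Define the gain as the flow divided by the output difference, and give all other edges gain zero. Then $U=-L(t)Y$ holds exactly on $[0,1)$, with gains in $[0,\alpha]$ for
\[
\alpha=2p/h<528p^2/\eta .
\]
Furthermore, $Y^\top LY\le2p\cdot6ph=12p^2h$.

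\emph{The energy.} By \eqref{eq:ss},
\[
\frac{|x(1)|^2-|x(0)|^2}{2(1+\eta)}=\eta\sum_i\int_0^1u_i\zeta_i-\int_0^1Y^\top LY .
\]
Every node has $\int_0^1u_i\zeta_i=\frac12\zeta_i(1)^2+\int_0^1\zeta_i^2\ge0$. A stem node has $u_i\ge1/2$ and $\zeta_i\ge(1-e^{-t})/2$, so its integral is at least $1/(4e)>1/11$. The right-hand side therefore exceeds $\eta p/11-12p^2h$, which is nonnegative by the choice of $p$.

Lemma~\ref{lem:pump} now gives a network without IO consensus in which
\[
\overline\alpha_{ij}(r_i+r_j)|\nu|\le6\alpha\eta<3168p^2 .
\]
Hence $\Gamma(\eta)\le3168p^2\lesssim\log^2(1/\eta)$.
\end{proof}

\begin{remark}
With $\lambda=3\alpha\ge2^p$, these trees satisfy \eqref{eq:deg}. They also satisfy \eqref{eq:lagcond}, and hence \eqref{eq:freq}, once $c$ is replaced by a larger absolute constant. Theorem~\ref{thm:crit} is thus sharp up to the value of $c$. The coupling \eqref{eq:phi} is admissible in \cite{sks26}, but it is not monotone and its slope is unbounded. We claim no upper bound for time-invariant couplings with restricted slope.
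\end{remark}

\subsection{Networks that need no gain limit}\label{sec:size}

\begin{theorem}\label{thm:size}
Let $n\ge2$.
\begin{enumerate}
\item Every connected network of $n$ lag integrators with a common pole and depths $\eta_i\le2/n$ achieves IO consensus, for all sector bounds.
\item If $\eta>2/n$, the star of $n$ identical lag integrators of depth $\eta$ fails to achieve IO consensus for some coupling of the form \eqref{eq:phi}.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Along any solution, \eqref{eq:ss} holds with $U=-L(t)Y-DK(t)d$, where $K=\mathrm{diag}\{k_e\}$ and $L=DKD^\top$. There are constants $\mu,\Lambda>0$ such that the spectrum of $L(t)$ on $\mathbf 1^\perp$ lies in $[\mu,\Lambda]$.

The quantity $\mathbf 1^\top(I+E)^{-1}x$ is conserved. We make it zero by subtracting a constant multiple of $\mathbf 1$ from $x$. On this invariant subspace, the norm $|x|_E^2=x^\top(I+E)^{-1}x$ satisfies
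\begin{equation}\label{eq:normE}
|x|_E=\min_a|x-a\mathbf 1|_E\le\min_a|x-a\mathbf 1| .
\end{equation}
By variation of constants, it suffices to prove exponential stability on this subspace for $d=0$, uniformly over the gains $K(\cdot)$.

Fix $K(\cdot)$ and form a random system as follows. Replace $\dot\zeta=U-\zeta$ by $\dot\zeta=U$, and reset $\zeta$ to zero at the points of a Poisson process of rate one. The equations are linear, and the resets contribute $-\mathbb E\zeta$ to the derivative of $\mathbb E\zeta$. The mean of the random state therefore solves the original system.

Between resets, the random system obeys $\dot Y=-L(t)Y$. If $Y$ changes by $\delta$, then $\zeta$ changes by $\delta$ and $x$ by $(I+E)\delta$. Since $|Y|$ does not increase, the norm of the state stays within a fixed multiple of its value at the last reset, or at time zero if there has been none.

Just after a reset, $Y=x$. Let $\delta$ be the change in $Y$, and $\Delta$ the decrease in $|Y|^2$, up to the next reset. Over this interval $|x|_E^2$ changes by
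\begin{equation}\label{eq:cycle}
2x^\top\delta+\delta^\top(I+E)\delta=\delta^\top E\delta-\Delta .
\end{equation}
This is nonpositive by Lemma~\ref{lem:avg}.

Put $\tau=1/\Lambda$, and suppose that the interval has length in $[\tau/2,\tau]$. Then $|\delta|^2\le\tau\int|LY|^2\le\Delta/2$, while $\Delta\ge(1-e^{-\mu\tau})|x|_E^2$ by \eqref{eq:normE}. As $\eta_i\le1$, such an interval contracts $|x|_E$ by a fixed factor less than one. Each block $[2m\tau,2(m+1)\tau)$ contains such an interval with the same positive probability, independently of the other blocks. The expected norm of the random state thus decays exponentially, uniformly in $K(\cdot)$, and so does the norm of its mean.

2) Start with $\zeta=0$, the centre at $0$, and the leaves at $2,3,\dots,n$. Activate the edges in this order, each with gain $M/\epsilon'$ for a time $\epsilon'$. Let $\epsilon'\to0$ and then $M\to\infty$. In the limit, the term $-\zeta$ in \eqref{eq:ss} has no effect, and each step averages the output of the centre with that of one leaf.

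Each step raises the centre by one, lowers a leaf by one, and lowers $|Y|^2$ by two. Thus $|\delta|^2=n(n-1)$ and $\Delta=2(n-1)$, so \eqref{eq:cycle} equals $(n-1)(n\eta-2)>0$. It follows that $|x|$ increases for some finite $M$ and positive $\epsilon'$, and Lemma~\ref{lem:pump} applies.
\end{proof}

\begin{remark}
Any counterexample with identical lag integrators has more than $2/\eta$ nodes. The tree of Theorem~\ref{thm:tree} is therefore within a logarithmic factor of the smallest possible size. Taking $\eta$ small and regarding all edges of the star as interface links shows that the disjointness in Assumption~\ref{as:link} cannot simply be omitted.
\end{remark}

\section{Numerical Example}

Consider the system $H_3=\frac{s+0.5}{s(s+0.4)}$ of \cite{sks26}, for which $\eta=1/4$ and $\nu=-0.625$. For eight copies, the edge condition of \cite{sks26} requires $\overline\alpha_{ij}<1/5$ on the star and $\overline\alpha_{ij}<4/35$ on the complete graph. By Theorem~\ref{thm:size}, no gain limit is needed on any connected graph with eight nodes.

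A limit becomes necessary as soon as a ninth copy is plugged into the centre of the star. The limiting schedule in the proof maps
\[
x=(0,2,3,\dots,9)\quad\text{to}\quad(10,\,0.75,\,1.75,\dots,7.75),
\]
which raises $|x|^2$ from $284$ to $286.5$. With eight nodes, the same schedule leaves $|x|^2$ at $203$. For copies of the systems $H_1$ and $H_2$ of \cite{sks26}, which have depths $3/7$ and $5/13$, the corresponding largest sizes are four and five.

All seven systems of that example satisfy Assumption~\ref{as:node}, since $g_i\ge0$ and $G_i(0)\le2/3$. However, our proof gives a small value of $c$, and we do not claim that Theorem~\ref{thm:crit} improves the numerical bounds for that heterogeneous network.

\section{Conclusion}

For identical lag integrators of depth $\eta\le1/2$ with sector-bounded couplings, the passivity-compensation edge condition is conservative by a factor of order exactly $\log^2(1/\eta)$ in the worst case over graphs. For sufficiently small depth, node-disjoint interface links need no condition beyond a finite sector. On $n$ nodes, all gain limits can be removed on every connected graph if and only if $\eta\le2/n$.

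It remains open to find the best constant in \eqref{eq:freq}, and to decide whether the common parameter $\lambda$ can be replaced by one that varies from node to node.

\section*{Appendix}

\noindent\emph{Proof of Lemma~\ref{lem:mult}.}
Since $A_m\dot z(t)=2^{-m}(z(t+2^m)-z(t))$, Fubini's theorem gives
\[
\langle A_mv,A_m\dot z\rangle=4^{-m}\int v(t)\Big(\int_t^{t+2^m}\!z-\int_{t-2^m}^t\!z\Big)dt .
\]
Hence
\begin{equation}\label{eq:double}
|B(v,\dot z)|\le\sum_{m=0}^J\frac{m+1}{4^m}\iint_{|t-s|\le2^m}|v(t)z(s)|\,dt\,ds .
\end{equation}
Let $l(s)$ be the least $l\in\{0,\dots,J\}$ for which some $t$ with $|t-s|\le2^l$ has $|z(t)|<|z(s)|/2$. If there is none, set $l(s)=\infty$. This function is measurable because $z$ is continuous. Define $\beta(s)=(l(s)+1)2^{-l(s)}|z(s)|$, with $\beta(s)=0$ when $l(s)=\infty$.

Where $m<l(s)$, we have $|z(s)|\le2|z(t)|$ in \eqref{eq:double}. These terms contribute at most $16\int|vz|$. For the other terms we use $\int_{|t-s|\le2^m}|v|\le2^{m+1}v^*(s)$ and
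\[
\sum_{m\ge l}(m+1)2^{-m}\le4(l+1)2^{-l}.
\]
They contribute at most $8\int v^*\beta\lesssim\|v\|_\circ\|\beta\|$. It remains to prove that $\|\beta\|\lesssim N(\dot z)+\|\dot z\|_\circ$.

Let $q=A_0|\dot z|$ and $F_l(s)=\int_{s-2^{l+1}}^{s+2^{l+1}}q^2$. Fix $s$ with $l=l(s)<\infty$, and take $t$ as in the definition of $l(s)$. Then $|z(s)|\le2|z(s)-z(t)|$. For $0\le m\le l/2$ and $\tau\in\{s,t\}$,
\begin{align*}
|z(\tau)-A_mz(\tau)|&\le\int_\tau^{\tau+2^m}|\dot z|\le\int_{\tau-1}^{\tau+2^m}q\\
&\le\big(2^{1+l/2}F_l(s)\big)^{1/2}.
\end{align*}
Also, $|A_mz(s)-A_mz(t)|\le2^{l+1}(A_m\dot z)^*(s)$. Together these bounds give
\[
4^{-l}z(s)^2\lesssim(A_m\dot z)^*(s)^2+2^{-3l/2}F_l(s).
\]
Multiply by $m+1$ and sum over $0\le m\le l/2$. The sum of these weights lies between $(l+1)^2/8$ and $(l+1)^2$. Thus, for every $s$,
\begin{align*}
\beta(s)^2\lesssim{}&\sum_{m=0}^J(m+1)(A_m\dot z)^*(s)^2\\
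&+\sum_{l\ge0}(l+1)^22^{-3l/2}F_l(s).
\end{align*}
By \eqref{eq:basic}, the integral of the first sum is $\lesssim N(\dot z)^2$. Since $\int F_l=2^{l+2}\|\dot z\|_\circ^2$, the integral of the second is $\lesssim\|\dot z\|_\circ^2$. \hfill$\blacksquare$

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:avg}.}
Write $y^0=y(0)$. We must show that $y(t_0)$ lies in the closed convex set
\[
\mathcal B=\big\{y:\ |y-y^0|^2+\tfrac n2|y|^2\le\tfrac n2|y^0|^2\big\}.
\]
Call $y$ \emph{simple} if it is obtained from $y^0$ by successively replacing two entries by their mean, with no pair of nodes used twice. Let $q_{ij}$ be the amount transferred within the pair $\{i,j\}$. Then $|y^0|^2-|y|^2=2\sum q_{ij}^2$. The incidence matrix of the complete graph has squared norm $n$, so $|y-y^0|^2\le n\sum q_{ij}^2$. Simple vectors therefore belong to $\mathcal B$. By separation, it suffices to find, for each $f\in\mathbb R^n$, a simple $y'$ with $f^\top y'\ge f^\top y(t_0)$.

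By $\mathbf L_1$ approximation of the gains and the Lie product formula, we may assume that $[0,t_0]$ consists of finitely many intervals, on each of which a single edge has a nonzero, constant gain. Maintain a list of the nodes in nonincreasing order of their values. On each interval only two values move, and they move monotonically towards each other. The list can thus be maintained by finitely many swaps of adjacent nodes with equal values.

Fix an ordering of the nodes by nonincreasing $f_i$. After time $t_0$, whenever two adjacent nodes in the list disagree with this ordering, average their values and swap them. This keeps the list sorted and does not decrease $f^\top y$. The process ends at a vector $y''$ whose list is the fixed ordering. Let $m_1,\dots,m_k$ be the positions of all swaps since time zero.

Let $S_m(y)$ be the sum of the $m$ largest entries of $y$, for $0\le m\le n$. The sequence $S(y)$ is concave, and each of its terms is nonincreasing throughout the process. Averaging positions $m$ and $m+1$ acts on $S$ by the map $\Pi_m$ that replaces $S_m$ by $(S_{m-1}+S_{m+1})/2$. This map preserves the entrywise order, and it sends a concave sequence $S$ to a concave sequence $\Pi_mS\le S$. At a swap in position $m$ the two values agree, so $S=\Pi_mS$. By induction,
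\[
S(y'')\le\Pi_{m_k}\cdots\Pi_{m_1}S(y^0),
\]
and deleting factors can only increase the right-hand side.

If the same two nodes are swapped twice, deleting both swaps from the sequence of positions leaves the final list unchanged. Repeat this until no pair is swapped twice. Carry out the remaining swaps starting from $y^0$, averaging each pair before it is swapped. The result is a simple vector $y'$, sorted in the fixed ordering, with $S(y')\ge S(y'')$ and $S_n(y')=S_n(y'')$. Summation by parts gives $f^\top y'\ge f^\top y''\ge f^\top y(t_0)$. \hfill$\blacksquare$

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:pump}.}
Let $P$ be the linear map $x(0)\mapsto x(t_0)$ for $\zeta(0)=0$. By hypothesis its norm exceeds one. Let $(x',\zeta')$ be a solution for the reversed schedule $L(t_0-t)$. The function
\[
\frac{x(t)^\top x'(t_0-t)}{1+\eta}-\eta\,\zeta(t)^\top\zeta'(t_0-t)
\]
has derivative $U(t)^\top Y'(t_0-t)-Y(t)^\top U'(t_0-t)$, which vanishes because $L$ is symmetric. Taking $\zeta(0)=\zeta'(0)=0$ shows that the corresponding map for the reversed schedule is $P^\top$.

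Now run the schedule, pause with zero gains, run the reversed schedule, and pause again. As the pauses lengthen, the transition matrix of $(x,\zeta)$ tends to a matrix of the form
\[
\begin{bmatrix}P^\top P&*\\0&0\end{bmatrix},
\]
whose spectral radius exceeds one. By continuity, the spectral radius still exceeds one for long finite pauses, and after each gain $k_e$ is replaced by $\max\{k_e,\epsilon\}$ with $\epsilon$ small. Periodic repetition gives gains $k_e(t)\in[\epsilon,\alpha]$ and a solution whose state is not polynomially bounded.

We reproduce this solution with the coupling \eqref{eq:phi}. Let $z\ge0$ and $k\in[\epsilon,\alpha]$. At $\xi=\pi\lfloor z/\pi\rfloor$ we have $\phi_e(\xi)=\epsilon\xi\le kz$. At the point $\xi\in[z,z+\pi)$ with $\sin^2\xi=1$ we have $\phi_e(\xi)=\alpha\xi\ge kz$. By continuity and oddness, for every real $z$ there is $d\in[-\pi,\pi]$ with $\phi_e(z+d)=kz$. The least such $d$ is a lower semicontinuous, hence measurable, function of $(z,k)$. This defines bounded edge noises $d_e(t)$. On a tree $D^\top$ is onto, so $d=D^\top W$ for a bounded measurable $W$.

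The growing solution therefore solves \eqref{eq:net}. IO consensus would give $\|D^\top Y\|_T=O(\sqrt T)$, and hence $\|U\|_T=O(\sqrt T)$. By \eqref{eq:ss}, the state would then be $O(T)$, a contradiction. \hfill$\blacksquare$

\end{document}
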